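# Subexponential linear formulations for the matchable set polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

The matchable set polytope of a graph is the convex hull of the vertex sets covered by its matchings. It is a linear image of the matching polytope, whose extended formulations can require exponentially many inequalities. We prove that the matchable set polytope of every $n$-vertex graph has an extended formulation with $2^{O(\sqrt n\log^{3/2}n)}$ inequalities. The bound improves to $2^{O(n^{1/3}\log^{4/3}n)}$ when a fixed minor is excluded, and to $n^{O(\log n)}$ when the induced odd cycle packing number is bounded. Whether polynomial size always suffices remains open.

*Keywords:* Polyhedra; Matching; Matchable set; Extended formulation; Barrier; Communication protocol

## 1. Introduction

Let $G=(V,E)$ be a simple graph with $n\ge2$ vertices. A set $T\subseteq V$ is *matchable* if $G[T]$ has a perfect matching. The convex hull $Q=Q(G)$ of the incidence vectors of matchable sets is the *matchable set polytope*. It is the image of the matching polytope $P(G)$ under the map that sends an edge vector to its degree sequence. Our main result is that $Q$ always has a linear formulation of subexponential size, although $P(G)$ need not.

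An *extended formulation* of a polytope is a system of linear equations and inequalities, possibly in additional variables, whose solution set projects onto the polytope. Its *size* is the number of inequalities, and $\operatorname{xc}$ denotes the least possible size. For $S\subseteq V$ we put $x(S)=\sum_{v\in S}x_v$, and write $\gamma(S)$ and $\delta(S)$ for the sets of edges with two ends and with exactly one end in $S$. Components are identified with their vertex sets. A nonempty set $A$ is *factor-critical* if $A-v$ is matchable for every $v\in A$. Logarithms are to base 2.

Balas and Pulleyblank (1989) determined the inequalities that describe $Q$.

**Theorem 1.1** (Balas–Pulleyblank). *The polytope $Q$ consists of the vectors $x$ with $0\le x\le1$ that satisfy*
$$x(B)+\sum_{A\in\mathcal A}\bigl(|A|-x(A)\bigr)\ge|\mathcal A|\tag{1.1}$$
*for every $B\subseteq V$ and every family $\mathcal A$ of odd components of $G-B$.*

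For bipartite graphs they had earlier obtained a formulation of polynomial size, using one variable for each edge (Balas and Pulleyblank, 1983). For general graphs this approach needs the odd set inequalities of $P(G)$. Cunningham and Green-Krótki (1994) gave a combinatorial separation algorithm for $Q$, which avoids testing all those inequalities by keeping its edge vector in a special form. It is natural to ask whether a linear program for $Q$ can avoid them too.

A general formulation of $P(G)$ cannot help. Rothvoss (2017) proved that $\operatorname{xc}(P(K_n))=2^{\Omega(n)}$, and a recent preprint extends this to semidefinite formulations (OpenAI, 2026). The general upper bounds for matching polytopes are accordingly exponential (Faenza et al., 2015; Szusterman, 2026). To our knowledge, no bound of the form $2^{o(n)}$ was known for $Q$.

**Theorem 1.2.** *Every graph $G$ on $n$ vertices satisfies $\operatorname{xc}(Q(G))\le2^{O(\sqrt n\log^{3/2}n)}$.*

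Thus, in the worst case over $n$-vertex graphs, matching with vertex weights has much smaller linear programs than matching with edge weights. In both problems the program depends on the graph and must serve for all weights.

Two restrictions on $G$ give better bounds. The *induced odd cycle packing number* is the largest number of disjoint odd cycles whose union is an induced subgraph; see Dvořák and Pekárek (2020).

**Theorem 1.3.** (a) *For each fixed $t$, if $G$ has no $K_t$ minor, then $\operatorname{xc}(Q(G))\le2^{O(n^{1/3}\log^{4/3}n)}$.*

(b) *If $G$ has induced odd cycle packing number at most $j$, then $\operatorname{xc}(Q(G))\le n^{O(1+j\log n)}$.*

The bound in (a) appears to be new even for planar graphs, where dynamic programming on separators gives $2^{O(\sqrt n)}$ by the method of Martin et al. (1990). The compact systems of Barahona (1993) and Gerards (1991) concern only perfect matchings. Part (b) recovers polynomial size for bipartite graphs. It gives quasi-polynomial size for every class of bounded independence number, and such a class may contain all complete graphs.

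The method also applies to the degree-sequence polytopes of Cunningham and Green-Krótki (1991).

**Theorem 1.4.** *Let $b\in\mathbb Z^V$ be positive, let $c\in\mathbb Z_+^E$, and put $\beta=b(V)$. The convex hull of the degree sequences of the integer vectors $z$ with $0\le z\le c$ and $z(\delta(v))\le b_v$ for all $v$ has an extended formulation of size $2^{O(\sqrt\beta\log^{3/2}\beta)}$.*

All these results follow from one statement. Recall that the *treedepth* of a graph is 0 if the graph is empty, and is the maximum over its components if it is disconnected. For a connected graph it is one more than the least treedepth obtainable by deleting a vertex.

**Theorem 1.5.** *Let $U\subseteq V$, and let $s,h\ge1$ and $j\ge0$ be integers. Call $X\subseteq V$ small if $|X\cap U|\le s$, and large otherwise. Suppose that*

(i) *every small set induces a subgraph of treedepth at most $h$;*

(ii) *for every $B\subseteq V$, the graph $G-B$ has at most $j$ large factor-critical components.*

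*Then $\operatorname{xc}(Q(G))\le n^{O(h+j\log n)}$, with an absolute implied constant.*

The proof compares an inequality (1.1) with a matchable set $T$ by exchanging few bits. We need to certify that each member of $\mathcal A$ has a vertex not matched within that member. For a small member, a direct search finds such a vertex. For a large member, Rothvoss's theorem rules out a short search against an arbitrary matching. We compare it instead with a barrier of $G[T]$ whose odd components are small. The comparison yields either the required certificate or two vertices whose deletion from $T$ accounts for one unit of the inequality. After at most $j$ deletions no further certificates are needed. The matching used in the certificates is chosen only at the end.

## 2. Factorizations and searches

This section reduces Theorem 1.5 to a factorization problem and provides two search procedures. From now on $U,s,h,j$ are as in that theorem.

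**Lemma 2.1.** *In Theorem 1.1 it suffices to use families $\mathcal A$ whose members are factor-critical.*

**Proof.** Use induction on $\sum_{A\in\mathcal A}|A|$. Suppose that $A\in\mathcal A$ and $A-v$ is not matchable for some $v\in A$. Tutte's theorem and parity give a set $X\subseteq A$, containing $v$, such that $G[A]-X$ has at least $|X|+1$ odd components. Replace $B$ by $B\cup X$, and replace $A$ by these components.

The right side of (1.1) increases by at least $|X|$. For $0\le x\le1$, the left side increases by at most $x(X)\le|X|$. So the new inequality implies the old one. □

Call a pair $(B,\mathcal A)$ as in Lemma 2.1 a *row*. Its slack at a matchable set $T$ is
$$\sigma(T)=|B\cap T|+\sum_{A\in\mathcal A}\bigl(|A\setminus T|-1\bigr).$$

Consider a nonnegative function of a row and a matchable set. Its *nonnegative rank*, here simply called its *rank*, is the least $r$ for which it can be written as $\sum_{i=1}^r f_i(B,\mathcal A)\,g_i(T)$ with all $f_i,g_i\ge0$. Rank is subadditive.

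If $\sigma$ has such an expression, then the system
$$0\le x\le1,\qquad y\ge0,\qquad x(B)+\sum_{A\in\mathcal A}\bigl(|A|-x(A)-1\bigr)=\sum_{i=1}^r f_i(B,\mathcal A)\,y_i\quad\text{for all rows}$$
is an extended formulation of $Q$ of size $r+2n$. Indeed, the incidence vector of $T$ extends to a solution by $y_i=g_i(T)$, and every solution satisfies (1.1) for all rows. This observation is due to Yannakakis (1991).

We bound rank by deterministic protocols between Alice, who knows the row, and Bob, who knows $T$. Both know $G$, $U$ and $s$. A protocol using $c$ bits partitions the input pairs into at most $2^c$ rectangles, one for each transcript. The rank of a function is at most the sum of its ranks on these rectangles. On any one rectangle, whatever a player has computed depends only on that player's input.

A *count* is the number of pairs $(p,q)\in V^2$ that satisfy one condition known to Alice and one known to Bob. We count vertices as pairs $(p,p)$. A count has rank at most $n^2$, and it remains a count if we omit a pair known to both players. Hence:

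(2.1) If $f$ is a sum of two counts, and a protocol of $c$ bits always finds one of the counted pairs, then $f-1$ has rank at most $2^{c+1}n^2$.

This use of a search protocol comes from Hrubeš (2012) and Göös et al. (2018). The next lemma combines two binary searches of the kind introduced by Karchmer and Wigderson (1990).

**Lemma 2.2.** *Suppose that each player holds a set inducing a connected subgraph, and that both know a vertex $r$ common to the two sets. Let $W$ be $V$ or $U$, and suppose that the sets contain different numbers of vertices of $W$. Call the one containing more the heavier set. With $O(\log^2n)$ bits the players can find a vertex of the heavier set that lies outside the lighter set and has a neighbour in it.*

**Proof.** The players maintain a subset of $W$, known to both, in which the heavier set has more vertices than the lighter one. They split it into halves, exchange their numbers of vertices in each half, and retain a half with the same property. This ends at a vertex $v$ belonging only to the heavier set.

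The holder of the heavier set now chooses a path in it from $r$ to $v$. A binary search along the path finds a vertex in the lighter set followed by one outside it. Each search has $O(\log n)$ steps of $O(\log n)$ bits. □

The second search is the usual way of following a parity violation through a sequence of separators.

**Lemma 2.3.** *Let one player hold a small set $X$. Let $\Gamma$ be a multigraph, depending on both inputs, whose edges are copies of edges of $G$. Suppose that the edges of $\Gamma$ at any named vertex of $X$ can be determined with $O(\log n)$ bits. Suppose also that an odd number of edges of $\Gamma$ leave $X$, and that the holder of $X$ knows them. Then $O(h\log n)$ bits suffice to find a vertex of $X$ having odd degree in $\Gamma$.*

**Proof.** The holder chooses a component $X'$ of $G[X]$ that is left by an odd number of edges of $\Gamma$, and names a vertex $v$ whose deletion lowers the treedepth of $G[X']$. The players determine the edges at $v$, and stop if their number is odd.

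Otherwise an odd number of edges leave $X'-v$, and the holder knows them all. Continue with $X'-v$ in place of $X$. The treedepth falls at every step, and the set never becomes empty. So there are at most $h$ steps. □

## 3. Small barriers

We now express the slack in terms of a matching and treat its terms separately. Suppose that Bob holds a matchable set $T$ and a perfect matching $M$ of $G[T]$. For $A\subseteq V$ put
$$d(A)=|A\setminus T|+|M\cap\delta(A)|.$$
This is the number of vertices of $A$ that $M$ does not match within $A$. When Alice holds $A$, it is a sum of two counts.

Every edge of $M$ leaving a member of $\mathcal A$ ends in $B$. Therefore each subfamily $\mathcal A'\subseteq\mathcal A$ satisfies
$$|B\cap T|+\sum_{A\in\mathcal A'}\bigl(|A\setminus T|-1\bigr)=\sum_{A\in\mathcal A'}\bigl(d(A)-1\bigr)+\omega(\mathcal A'),\tag{3.1}$$
where $\omega(\mathcal A')$ is the number of vertices of $B\cap T$ whose mates lie in no member of $\mathcal A'$. If Alice knows $\mathcal A'$, then $\omega(\mathcal A')$ is a count.

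**Lemma 3.1.** *The sum of $d(A)-1$ over the small members $A$ of $\mathcal A$ has rank $n^{O(h)}$.*

**Proof.** Order $V$, and index each small member by its first vertex. It suffices to treat one index $y\in V$. Alice says whether $y$ indexes a small member $A$; if not, the term is zero. Otherwise the players check whether $M$ matches $y$ within $A$. If it does not, they have found a vertex counted by $d(A)$.

If it does, Alice chooses a perfect matching $N$ of $G[A-y]$. Let $\Gamma$ consist of $N$ and $M\cap\gamma(A)$, with common edges taken twice. Exactly one edge of $\Gamma$ leaves $A-y$, so Lemma 2.3 finds a vertex of $A-y$ of odd degree. That vertex is covered by $N$, so $M$ does not match it within $A$.

In either case (2.1) applies. □

For the large members we use the following notion. A *small barrier* of a matchable set $T$ is a set $Y\subseteq T$ such that $G[T]-Y$ has exactly $|Y|$ odd components, all of them small. The empty set is an example. The union $R$ of the even components is the *remainder*.

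Every perfect matching of $G[T]$ matches the vertices of $Y$ into distinct odd components, and restricts to a perfect matching of $G[R]$. If $Y'$ is a small barrier of $R$, then $Y\cup Y'$ is a small barrier of $T$. So $Y$ can be enlarged until its remainder is *reduced*, meaning that it has no nonempty small barrier.

The next lemma says that any vertex can be removed from a reduced set, with a large choice of second vertex. Separating the factor-critical components into two classes in this way is familiar from the packing theory of Cornuéjols et al. (1982).

**Lemma 3.2.** *Let $R$ be matchable and reduced, and let $w\in R$. There is a large set $C\subseteq R-w$, inducing a connected subgraph, such that $R-w-a$ is matchable for every $a\in C$.*

**Proof.** A maximum matching of $H=G[R-w]$ misses exactly one vertex. Let $D$ be the set of vertices missed by some maximum matching of $H$, and let $X$ be the set of their neighbours in $H$ outside $D$. By the Gallai–Edmonds theorem (see Lovász and Plummer, 1986), the odd components of $H-X$ are precisely the components of $H[D]$, and there are $|X|+1$ of them.

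If all were small, then $X\cup\{w\}$ would be a nonempty small barrier of $R$. So one is large, and we take it as $C$. □

Given a small barrier $Y$ of $T$, put $Y^+=Y\cup(V\setminus T)$. A *witness* for $A$ is a vertex of $A\cap Y^+$. The following lemma applies to sets $A$ of any size. It does not find a vertex counted by $d(A)$, but it factorizes $d(A)-1$ nevertheless.

**Lemma 3.3.** *Suppose that Alice holds a factor-critical set $A$, that Bob holds $T$, $M$ and a small barrier $Y$ of $T$, and that both know a witness $y$ for $A$. Then $d(A)-1$ has rank $n^{O(h)}$.*

**Proof.** For $v\in Y$, let $D_v$ be the odd component of $G[T]-Y$ containing the mate of $v$. Put $Z_v=D_v\cup\{v\}$ and $D^*=\bigcup_{v\in Y}D_v$. The sets $Z_v$ and the remainder $R$ partition $T$, and every edge of $M$ lies within one of them.

Alice chooses a perfect matching $N$ of $G[A-y]$. Define
$$e_v=|N\cap\delta(D_v)|,\qquad m_v=|M\cap\gamma(Z_v)\cap\delta(A)|,\qquad \mu=|M\cap\gamma(R)\cap\delta(A)|.$$
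Let $\alpha$ be the number of vertices of $(A\cap Y^+)-y$ whose mates under $N$ lie outside $D^*$. Each of these four quantities is a count.

Every edge of $G$ leaving $D_v$ ends in $Y^+$, and $N$ covers all of $A\cap Y^+$ except $y$. Consequently
$$\sum_{v\in Y}e_v=|A\cap Y|+|A\setminus T|-1-\alpha.$$
Also $\sum_{v\in Y}m_v=|M\cap\delta(A)|-\mu$. Adding these equations gives
$$d(A)-1=\alpha+\mu+\sum_{v\in Y\setminus A}(e_v+m_v)+\sum_{v\in Y\cap A}(e_v+m_v-1).\tag{3.2}$$

Index the terms of the two sums by $v\in V$. Two bits determine which sum, if either, contains the term for $v$. By (2.1), it remains to show that for $v\in Y\cap A$ the players can find an edge counted by $e_v$ or $m_v$ with $O(h\log n)$ bits.

If the mate of $v$ under $M$ is outside $A$, then the edge of $M$ at $v$ is counted by $m_v$. Otherwise let $\Gamma$ consist of
$$N\cap\gamma(D_v)\quad\text{and}\quad M\cap\gamma(A\cap Z_v),$$
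again retaining multiplicities. Exactly one edge of $\Gamma$ leaves $D_v$, namely the edge of $M$ at $v$. To determine the edges of $\Gamma$ at a named vertex, the players announce its mates under $M$ and $N$ and report the relevant memberships in $A$ and $D_v$.

Bob holds the small set $D_v$, so Lemma 2.3 yields a vertex $p\in D_v$ of odd degree in $\Gamma$. Vertices outside $A$ have degree zero, so $p\in A$. Since $y\notin D_v$, both matchings cover $p$, and exactly one of its two matching edges is absent from $\Gamma$. Either its edge in $N$ leaves $D_v$, or its edge in $M$ leaves $A$ while remaining in $Z_v$. This is the required edge. □

## 4. The formulation

We first describe a protocol that looks for witnesses. We then use it to prove Theorem 1.5 and deduce the other results of Section 1.

Let $T_0$ be Bob's input. He maintains a matchable set $T\subseteq T_0$ and a small barrier $Y$ of $T$, with remainder $R$. Initially $T=T_0$ and $Y=\varnothing$. The set $F=T_0\setminus T$ is always known to both players. Let $L$ be the union of the small members of $\mathcal A$.

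**Protocol Reduce.** Alice announces the number $\ell$ of large members of $\mathcal A$, and orders these members. By hypothesis (ii), $\ell\le j$. The players repeat the following round until all $\ell$ members have witnesses or $\ell$ deletions have been made.

(4.1) (*Enlarging the barrier.*) Bob enlarges $Y$ until $R$ is reduced.

(4.2) (*Comparison.*) Let $A$ be the first large member for which no witness has been recorded. Alice names a vertex $r\in A$. If $r\in Y^+$, it is recorded as a witness and the round ends.

Otherwise let $K$ be the component of $G[T]-Y$ containing $r$. Bob announces the parity of $|K|$. If $K$ is odd, then it is small, so $|A\cap U|>|K\cap U|$. If $K$ is even, then $|A|\ne|K|$. In either case the players apply Lemma 2.2 to $A$ and $K$. There are two outcomes.

(a) They find a vertex of $A\setminus K$ with a neighbour in $K$. This vertex lies in $Y^+$. It is recorded as a witness and the round ends.

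(b) They find a vertex $w\in K\setminus A$ with a neighbour in $A$. Then $w\in B$. This outcome occurs only when $K$ is even, so also $w\in R$. They proceed to (4.3).

(4.3) (*Deletion.*) Bob chooses a set $C$ for $w$ by Lemma 3.2 and names a vertex of $C$. If this vertex is outside $L$, call it $a$. Otherwise it lies in a small member $A_0$ of $\mathcal A$. Since $C$ is large, Lemma 2.2 finds a vertex $a\in C\setminus A_0$ with a neighbour in $A_0$, and then $a\in B$. In both cases $a\in C\setminus L$. Bob replaces $T$ by $T-w-a$.

**Lemma 4.1.** *Protocol Reduce uses $O(\log n+j\log^2n)$ bits. At termination $T$ is matchable, $Y$ is a small barrier of $T$, and every recorded witness lies in $Y^+$. Moreover, if $k$ deletions have been made, then*
$$F\cap L=\varnothing,\qquad |F\cap B|\ge k,\qquad \Bigl|F\cap\bigcup\mathcal A\Bigr|\le k.$$

**Proof.** A deletion changes only the remainder, and $R-w-a$ is matchable by Lemma 3.2. Hence $T$ stays matchable and $Y$ stays a small barrier. The set $Y^+$ only grows, so witnesses remain valid.

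Each deletion removes one vertex of $B$ and one further vertex outside $L$. This gives the three assertions about $F$. Finally, every round records a witness or makes a deletion. So there are at most $2\ell$ rounds, each using $O(\log^2n)$ bits. □

**Proof of Theorem 1.5.** Run Protocol Reduce, and let Bob then choose a perfect matching $M$ of the final graph $G[T]$. We show that $\sigma(T_0)$ has rank $n^{O(h)}$ on each rectangle of the protocol.

Suppose first that every large member has a witness. By the definition of slack,
$$\sigma(T_0)=\sigma(T)+\Bigl(|F\cap B|-\Bigl|F\cap\bigcup\mathcal A\Bigr|\Bigr).$$
The term in parentheses is nonnegative by Lemma 4.1. It is known to Alice, so it has rank at most one. Now apply (3.1) to $\sigma(T)$ with $\mathcal A'=\mathcal A$. Lemma 3.1 handles the small members, Lemma 3.3 handles each of the at most $n$ large members, and $\omega(\mathcal A)$ is a count. The total rank is $n^{O(h)}$.

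Otherwise $\ell$ deletions have been made. Let $\mathcal A'$ be the family of small members. Since $F\cap L=\varnothing$,
$$\sigma(T_0)=\Bigl(|B\cap T|+\sum_{A\in\mathcal A'}\bigl(|A\setminus T|-1\bigr)\Bigr)+\bigl(|F\cap B|-\ell\bigr)+\sum_{A\in\mathcal A\setminus\mathcal A'}|A\setminus T_0|.$$
The first term has rank $n^{O(h)}$ by (3.1) and Lemma 3.1. The second is nonnegative and known to Alice. The third is a count.

There are $n^{O(1+j\log n)}$ rectangles, so the slack function has rank $n^{O(h+j\log n)}$. The system in Section 2 is the required formulation. □

**Proof of Theorem 1.2.** Take $U=V$ and $s=h=\lceil\sqrt{n\log n}\rceil$. Components are disjoint, so (ii) holds with $j=\lfloor n/s\rfloor$. Then $h+j\log n=O(\sqrt{n\log n})$. □

**Proof of Theorem 1.3.** (a) A graph on $s$ vertices with no $K_t$ minor has a set of at most $t^{3/2}\sqrt s$ vertices whose deletion leaves components with at most $2s/3$ vertices (Alon et al., 1990). Recursion shows that its treedepth is $O(t^{3/2}\sqrt s)$. Take $U=V$, $s=\lceil(n\log n)^{2/3}\rceil$ and $j=\lfloor n/s\rfloor$. For fixed $t$, both $h$ and $j\log n$ are $O((n\log n)^{1/3})$.

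(b) Take $U=V$ and $s=h=1$. A factor-critical graph with more than one vertex is not bipartite, so it contains an induced odd cycle. Cycles in different components of $G-B$ are disjoint and have no edges between them. Hence (ii) holds. □

**Proof of Theorem 1.4.** We may assume that every $c_e\le\beta$. Form a graph $G'$ by the construction of Tutte (1954). Replace each $v\in V$ by $b_v$ copies, and let $U$ be the set of all copies. For each edge $e=vw$, add $c_e$ disjoint pairs of adjacent vertices. In each pair, join one vertex to all copies of $v$ and the other to all copies of $w$.

A matching that covers all the added vertices either matches a pair to itself or matches it to a copy of $v$ and a copy of $w$. Let $z_e$ be the number of pairs for $e$ of the second kind. The vectors $z$ arising in this way are exactly those of the theorem. So the desired polytope is a linear image of the face of $Q(G')$ on which all coordinates outside $U$ equal one. The map adds the coordinates of the copies of each vertex.

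The graph $G'$ has $O(\beta^3)$ vertices, and the components of $G'-U$ have two vertices each. Theorem 1.5 therefore applies with $s=\lceil\sqrt{\beta\log\beta}\rceil$, $h=s+2$ and $j=\lfloor\beta/s\rfloor$. Passing to a face and to a linear image adds no inequalities. □

These theorems bound the size of a formulation. They do not bound the time needed to write it down, since the system in Section 2 has an equation for every row before dependent equations are discarded. They also leave open whether $Q(G)$ always has a formulation of polynomial or quasi-polynomial size, and we know of no superpolynomial lower bound. The factor $n^{O(j\log n)}$ arises because the deletions are made in sequence, so that no two of them use the same unit of slack. A way to make many deletions at once would be the natural route to a smaller formulation.
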